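# A direct descent proof that HD-DVS finds the highest probability model

Claude

*Autonomous unpublished manuscript*

**Abstract**
The hybrid deterministic–deterministic variable selection (HD-DVS) algorithm of Lee and Goh (2023) searches for the posterior mode in high-dimensional linear regression. Their proof of its consistency approximates the posterior by the extended BIC, then imports the consistency theories of that criterion and of forward regression. We give a direct proof that needs none of these three ingredients. Every wrong model of moderate size is improved by one move toward the true model, and every larger candidate is worse than the true model. Hence the first greedy search already stops at the global mode. The only nonelementary tool is the standard bound on the singular values of a Gaussian matrix. We also make explicit a size condition on the initial model, and show that the theorem is false without some such condition.

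**Keywords** Greedy search · g-prior · Posterior mode · Selection consistency

## 1 Introduction

When predictors far outnumber observations, the highest probability model cannot be found by enumeration. A greedy search is cheap, but it may stop at a local mode. Lee and Goh (2023) address this by alternating a greedy search with a forward search that checks its result. Their main result, Theorem 2, states that the algorithm returns the global mode with probability tending to one.

Their argument, the only one known to us, is brief because it delegates the work. It replaces the posterior by the extended BIC, and then appeals to Chen and Chen (2008) for that criterion and to Wang (2009) for the forward search. A different approach appears in the study of Markov chain samplers. Yang et al. (2016) show that local moves lead uphill to the true model, and Zhou et al. (2022) isolate this as a unimodality condition. Those results use a prior penalty that is large relative to a design-dependent constant, so they do not cover the default prior of HD-DVS.

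In this paper, we prove such a descent property for the default prior and read off the theorem from it. The criterion is never approximated, and the path of the forward search is never analyzed. The estimate for additions is the usual one for stepwise regression (An et al. 2008; Wang 2009). The estimate for deletions adapts three known devices: the energy increment of Frieze and Kannan (1999), the encoding of sets in Kleitman and Winston (1982), and averaging over subsets of columns as in Bourgain and Tzafriri (1987).

Section 2 fixes the setting, and Sect. 3 states the results. Section 4 proves two lemmas on projections, and Sect. 5 discusses scope. The theorems are proved in the Appendices.

## 2 Model, algorithm and regularity conditions

We observe $y_i=\beta_0+x_i^\top\beta+\epsilon_i$ for $i=1,\dots,n$, where $x_i\in\mathbb R^p$. Let $y$ and $X$ be the centered response vector and design matrix. For $\gamma\subset\{1,\dots,p\}$, let $P_\gamma$ be the orthogonal projection onto the column span of $X_\gamma$, and put $P_\gamma^\perp=I-P_\gamma$. The candidate models form $\mathcal G=\{\gamma:|\gamma|\le K_n\}$. Under the $g$-prior with $g=n$ and the hierarchical uniform model prior, the posterior mode is the minimizer over $\mathcal G$ of

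$$
D(\gamma)=n\log\Big\{\|y\|^2-\frac n{n+1}y^\top P_\gamma y\Big\}+|\gamma|\log(n+1)+2\log\binom p{|\gamma|}.
$$

Starting from an initial model, HD-DVS updates its current model $\hat\gamma$ as follows.

1. *Greedy search.* Make the single addition or deletion that lowers $D$ the most. Repeat until no such move lowers $D$.
2. *Forward check.* Starting from $\hat\gamma$, successively add the best remaining predictor. If this reaches a model in $\mathcal G$ whose $D$-value is at most $D(\hat\gamma)$, restart Step 1 there. If it first leaves $\mathcal G$ or exhausts the predictors, return $\hat\gamma$.

Let $S=\{j:\beta_j\ne0\}$ and $s=|S|$. The letters $c$ and $C$ denote positive constants that may change from line to line. We assume the following.

- **(C1)** The $x_i\sim N_p(0,\Sigma)$ and $\epsilon_i\sim N(0,\sigma^2)$ are all independent, $\sigma>0$ is fixed, and the eigenvalues of $\Sigma$ lie in $[c,C]$.
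- **(C2)** $\|\beta\|\le C$, and $|\beta_j|\ge cn^{-1/12}$ for $j\in S$.
- **(C3)** $p=O(n^\kappa)$ for some $\kappa>0$, and $s\le K_n=o(n)$.

These are among the hypotheses of Lee and Goh. Conditions (C1) and (C2) follow from those of Wang (2009), whose rate condition forces the decay exponent of the smallest coefficient below $1/12$. Condition (C3) gives their dimension and model space, with the true model a candidate as in Chen and Chen (2008). The true model may grow with $n$, and (C2) gives $s=O(n^{1/6})$.

## 3 Convergence of HD-DVS

Lee and Goh leave the initial model to the user, and use the null model in their own analyses. Their theorem cannot hold for every initial model in $\mathcal G$. Take $p=\lfloor n^{3/5}\rfloor$ and $K_n=n^{2/3}$, and start from the full model. Any deletion raises $D$ by at least $2\log p-\log(n+1)$, which is positive for large $n$. The algorithm therefore never moves, although Theorem 2 below shows that the mode is $S$.

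We allow all initial models of size at most $k_n$, where

$$
k_n=o(q_n),\qquad q_n=\min\{p+n^{1/4},\ n/\log n\}. \tag{1}
$$

This always includes the null model. It includes all of $\mathcal G$ when $K_n$ is bounded, as in Chen and Chen (2008). It also includes all of $\mathcal G$ when $p\ge n$ and $K_n=o(n/\log n)$, as for Lee and Goh's choice $n^{2/3}$. Condition (1) does not restrict $K_n$.

Choose integer sequences $M$ and $N\to\infty$ such that

$$
k_n+n^{1/6}=o(M),\quad M=o(q_n),\quad NM=o(n/\log n),\quad N^3\le\log n,
$$

and put $\delta=N^{-1/2}$. Define

$$
m_\gamma=|\gamma\setminus S|,\qquad b_\gamma=n\|\beta_{S\setminus\gamma}\|^2/\sigma^2,\qquad \mathcal M=\{\gamma:m_\gamma\le M\}.
$$

Thus $m_\gamma$ counts the irrelevant predictors in $\gamma$, and $b_\gamma$ measures the signal it omits. Call $\gamma$ *deficient* if $b_\gamma>\delta m_\gamma\log n$.

**Theorem 1** *Under (C1)–(C3), with probability tending to one, the following hold simultaneously for all $\gamma$.*

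*a. If $\gamma\in\mathcal M$ is deficient, then $D(\gamma\cup\{j\})\le D(\gamma)-cn^{5/6}$ for some $j\in S\setminus\gamma$.*

*b. If $\gamma\in\mathcal M\setminus\{S\}$ is not deficient, then $D(\gamma\setminus\{j\})\le D(\gamma)-\frac17\log n$ for some $j\in\gamma\setminus S$.*

*c. If $\gamma\in\mathcal G\setminus\mathcal M$, then $D(\gamma)>D(S)$.*

Appendix A contains the proof. Counting moves, in Appendix B, then gives the theorem of Lee and Goh together with a bound on the length of the search.

**Theorem 2** *Assume (C1)–(C3) and (1). With probability tending to one, $S$ is the unique minimizer of $D$ on $\mathcal G$, and HD-DVS returns $\hat\gamma=S$ from every initial model of size at most $k_n$. In particular,*

$$
\Pr\Big\{D(\hat\gamma)=\min_{\gamma\in\mathcal G}D(\gamma)\Big\}\to1 .
$$

*On the same event, Step 1 runs once and makes $O(k_n+n^{1/6})$ moves.*

## 4 Bounds on projections

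### 4.1 Standard estimates

Rescaling $y$ shifts $D$ by a constant, and rescaling columns of $X$ leaves it unchanged. We may therefore take $\sigma=1$ and ignore standardization. In orthonormal coordinates on the complement of the constant vector, the centered data are $n-1$ independent observations from the model without intercept. Up to an additive constant,

$$
D(\gamma)=n\log Q(\gamma)+|\gamma|\log(n+1)+2\log\binom p{|\gamma|},\qquad Q(\gamma)=\|P_\gamma^\perp y\|^2+\frac{\|y\|^2}n. \tag{2}
$$

For $k\le d$, all singular values of a $d\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Apply this with $t=\sqrt n/4$ to $X_\gamma\Sigma_{\gamma\gamma}^{-1/2}$, for each of the $e^{o(n)}$ sets with $|\gamma|\le2NM$. We obtain constants $L,\tau>0$ such that, with probability tending to one, $Z=X/\sqrt{Ln}$ satisfies

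$$
\tau\|v\|^2\le\|Z_\gamma v\|^2\le\|v\|^2,\qquad \tau\|P_\gamma h\|^2\le\|Z_\gamma^\top h\|^2\le\|P_\gamma h\|^2 \tag{3}
$$

for all these sets and all vectors $v,h$. From now on we condition on such a design. Write $z_j$ for the columns of $Z$, and $y=Z\theta+\epsilon$ with $\theta=\sqrt{Ln}\,\beta$.

Throughout, $W$ is either $\emptyset$ or $S$. The $2p$ variables $\langle z_j,P_W^\perp\epsilon\rangle$ are centered normal with variance at most one. With probability tending to one, their squares are all at most $C\log n$. They vanish for $j\in W$, so (3) gives

$$
\|(P_\gamma-P_W)\epsilon\|^2\le C|\gamma\setminus W|\log n\qquad(W\subset\gamma,\ |\gamma|\le2M). \tag{4}
$$

By the law of large numbers, we may also assume that $\|\epsilon\|^2=\{1+o(1)\}n$, and hence that $\|y\|^2\le Cn$. Since $Q(\gamma)\ge\|\epsilon\|^2-\|P_{\gamma\cup S}\epsilon\|^2$, it follows that

$$
\{1-o(1)\}n\le Q(\gamma)\le Cn\qquad(\gamma\in\mathcal M). \tag{5}
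$$

Here and below, $n$ is large and all error terms are uniform over models.

### 4.2 Noise explained by a block of predictors

We need the leading constant for the noise that a block of predictors explains given the rest of a model. A union bound over the rest of the model would cost a factor $p^m$, where $m$ is its size. The first lemma reduces this factor to $2^{N^2m}=n^{o(m)}$.

**Lemma 1** *Fix $W$, a vector $h$, and $1\le m\le2M$. There is a family $\mathcal F(h)$ of at most $2^{N^2m}$ sets with the following property. Whenever $W\subset\gamma$, $|\gamma|\le2M$ and $|\gamma\setminus W|\le m$, some $A\in\mathcal F(h)$ satisfies $W\subset A\subset\gamma$ and*

$$
\|(P_\gamma-P_A)h\|\le C\delta\|h\|.
$$

**Proof of Lemma 1** Put $A_0=W$. Given $A_i$, let $e_i=P_{A_i}^\perp h$. Let $H_i$ consist of the $\min(Nm,p)$ indices with the largest $|\langle z_j,e_i\rangle|$, with ties broken by index, and set $A_{i+1}=A_i\cup(\gamma\cap H_i)$. Because $A_i$ determines $H_i$, the set $A_i$ takes at most $2^{Nmi}$ values as $\gamma$ varies. Let $\mathcal F(h)$ collect these values for $0\le i<N$.

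The vectors $P_{A_{i+1}}e_i=(P_{A_{i+1}}-P_{A_i})h$ are projections of $h$ onto orthogonal subspaces. Hence $\|P_{A_{i+1}}e_i\|^2\le\|h\|^2/N$ for some $i<N$. For this $i$, (3) gives

$$
\sum_{j\in\gamma\cap H_i}\langle z_j,e_i\rangle^2\le\frac{\|h\|^2}N,\qquad
\langle z_j,e_i\rangle^2\le\frac{\|Z_{H_i}^\top e_i\|^2}{Nm}\le\frac{\|h\|^2}{Nm}\quad(j\notin H_i).
$$

The terms with $j\in W$ vanish. Therefore $\tau\|P_\gamma e_i\|^2\le\|Z_\gamma^\top e_i\|^2\le2\|h\|^2/N$, and $A=A_i$ works. □

**Lemma 2** *With probability tending to one,*

$$
\|(P_\gamma-P_{\gamma\setminus R})\epsilon\|\le\sqrt{2r\log(p/r)}+C\delta\sqrt{m\log n}
$$

*for both choices of $W$, all $\gamma\supset W$ with $|\gamma|\le2M$, and all nonempty $R\subset\gamma\setminus W$. Here $r=|R|$ and $m=|\gamma\setminus W|$.*

**Proof of Lemma 2** Fix $W,m,r$. For each $r$-set $R$, take a $\delta$-net with at most $(C/\delta)^r$ points in the ball of radius $\tau^{-1/2}$ in the span of $Z_R$. Let $\mathcal U$ consist of the vectors $P_A^\perp h'$, where $h'$ is in one of these nets and $A\in\mathcal F(h')$. This set does not depend on $\epsilon$, and $\binom pr\le(ep/r)^r$ gives

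$$
\log|\mathcal U|\le r\log(p/r)+CN^2m.
$$

Since $N^2\le\delta^2\log n$, the normal tail bound shows that, except with probability $e^{-Nm}$,

$$
\langle u',\epsilon\rangle\le\|u'\|\Big\{\sqrt{2r\log(p/r)}+C\delta\sqrt{m\log n}\Big\}\qquad(u'\in\mathcal U). \tag{6}
$$

The total failure probability over $W,m,r$ is at most $2\sum_{m\ge1}me^{-Nm}\to0$.

Now let $u=Z_\gamma v$ be a unit vector in the range of $P_\gamma-P_{\gamma\setminus R}$. Then $u=P_{\gamma\setminus R}^\perp h$ with $h=Z_Rv_R$, and $\|h\|\le\tau^{-1/2}$ by (3). Choose a point $h'$ of the net for $R$ within $\delta$ of $h$. Apply Lemma 1 to $h'$ and $\gamma\setminus R$ to obtain $A$. The vector $u'=P_A^\perp h'\in\mathcal U$ satisfies

$$
\|u-u'\|\le\|h-h'\|+\|(P_{\gamma\setminus R}-P_A)h'\|\le C\delta.
$$

Both $u$ and $u'$ lie in the range of $P_\gamma-P_W$, so (4) gives $\langle u-u',\epsilon\rangle\le C\delta\sqrt{m\log n}$. Add (6), use $\|u'\|\le1+C\delta$ and $r\log(p/r)\le Cm\log n$, and maximize over $u$. □

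## 5 Concluding remarks

We have derived the convergence of HD-DVS from a one-step property of its own criterion. Asymptotically the forward check never changes the answer, although it can help in finite samples.

Theorem 1b asserts only that *some* deletion helps. Lee and Goh instead use their Theorem 1a, which says that $D$ increases along nested supersets of the mode. They apply it to models selected from the data, but it does not hold uniformly on $\mathcal G$. For example, let $\Sigma=I$, $p\ge n$ and $K_n=n^{2/3}$, and fix $\gamma\supset S$ of size $\lfloor K_n/2\rfloor$. An addition raises the penalty by $2\log p-\frac13\log n+O(1)$. The squared partial correlations of the remaining columns with $y$ are independent $\mathrm{Beta}\{\frac12,\frac12(n-|\gamma|-2)\}$ variables. The best addition therefore lowers $n\log Q$ by $\{2+o_p(1)\}\log p$, and so lowers $D$. Lemma 2 replaces this step of their argument.

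One limitation concerns very large initial models. Section 3 shows that some restriction is necessary, but we do not claim that (1) is the weakest possible. In particular, for $p\ge n$ we make no assertion about initial sizes of order $n/\log n$ or larger. Models of those sizes remain allowed as competitors in $\mathcal G$.

## Appendix A: Proof of Theorem 1

Work on the events of Sect. 4. Write $B=S\setminus\gamma$, $m=m_\gamma$ and $k=|\gamma|$. By (C2),

$$
\|\theta_B\|^2=Lb_\gamma\ge c|B|n^{5/6}. \tag{A1}
$$

**Part a.** Here $B\ne\emptyset$. Put $\Pi=P_{\gamma\cup S}-P_\gamma$. The vector $\Pi Z\theta=P_\gamma^\perp Z_B\theta_B$ is a combination of the columns of $Z_{\gamma\cup S}$ with coefficients $\theta_B$ on $B$. By (3), its norm is at least $\sqrt\tau\|\theta_B\|$. Lemma 2, applied to $\gamma\cup S$ with $W=\emptyset$ and $R=B$, gives

$$
\|\Pi\epsilon\|\le\sqrt{2s\log p}+C\delta\sqrt{(m+s)\log n}=o(\|\theta_B\|),
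$$

where we used deficiency, (A1) and $s=O(n^{1/6})$. Hence, by (3),

$$
\sum_{j\in B}\langle z_j,P_\gamma^\perp y\rangle^2\ge\tau\|\Pi y\|^2\ge c|B|n^{5/6}.
$$

Adding $j$ lowers $Q$ by $\langle z_j,P_\gamma^\perp y\rangle^2/\|P_\gamma^\perp z_j\|^2$, and the denominator is at most one. Some $j\in B$ therefore lowers $Q$ by at least $cn^{5/6}$. By (5), it also lowers $n\log Q$ by at least $cn^{5/6}$. The penalty in (2) rises by at most $C\log n$, which proves part a.

**Part b.** Here $m\ge1$. If $B=\emptyset$, take $W=S$. Otherwise, (A1) and $b_\gamma\le\delta m\log n$ force $m\ge s$, and we take $W=\emptyset$. In both cases $|\gamma\setminus W|\le2m$.

For $j\in\gamma\setminus S$, let $u_j$ be a unit vector spanning the range of $P_\gamma-P_{\gamma\setminus\{j\}}$, signed so that $\langle u_j,y\rangle\ge0$. Deleting $j$ raises $Q$ by $\langle u_j,y\rangle^2$. Put $a=\min_j\langle u_j,y\rangle$. We claim that

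$$
a^2\le2\log(p/m)+o(\log n). \tag{A2}
$$

Since $u_j\perp z_i$ for $i\in\gamma\setminus\{j\}$, the vector $Z_\gamma^\top\sum_ju_j$ has at most $m$ nonzero entries, each of modulus at most one. Thus $\|\sum_ju_j\|^2\le m/\tau$ by (3). Let $r=\lceil\sqrt\delta\,m\rceil$ and $u_R=\sum_{j\in R}u_j$. For $m\ge2$, the average of $\|u_R\|^2$ over the $r$-subsets $R$ of $\gamma\setminus S$ is at most

$$
r+\frac{r(r-1)}{m(m-1)}\cdot\frac m\tau\le r\big(1+2\sqrt\delta/\tau\big).
$$

So some $R$ has $\|u_R\|^2\le\{1+o(1)\}r$, and this is trivially true for $m=1$.

The vector $u_R$ lies in the range of $P_\gamma-P_{\gamma\setminus R}$, so it is orthogonal to the columns indexed by $\gamma\cap S$. Lemma 2 and $\|\theta_B\|^2\le L\delta m\log n$ now give

$$
ra\le\langle u_R,y\rangle=\langle u_R,Z_B\theta_B+\epsilon\rangle
\le\{1+o(1)\}\sqrt r\,\Big\{\sqrt{2r\log(p/r)}+C\sqrt{\delta m\log n}\Big\}.
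$$

This proves (A2), because $\delta m=o(r)$, $\log(m/r)=o(\log n)$ and $\log p=O(\log n)$.

Delete an index $j$ attaining $a$. By (5), $n\log Q$ rises by at most $\{1+o(1)\}a^2$. The penalty falls by $\log(n+1)+2\log\{(p-k+1)/k\}$. Consequently,

$$
D(\gamma)-D(\gamma\setminus\{j\})\ge\log n-2\log\frac km-2\log\frac p{p-k+1}-o(\log n).
$$

We have $k/m\le1+s=O(n^{1/6})$. We also have $p/(p-k+1)\le n^{1/4}$. This is clear if $p\le n^{1/4}$, and otherwise $k\le2M=o(p)$. The right side is therefore at least $\{1-\frac13-\frac12-o(1)\}\log n\ge\frac17\log n$.

**Part c.** We use a union bound by model size, as in Chen and Chen (2008). Here $M<k\le K_n$, so $s=o(k)$ and $k=o(n)$. Using only the design, enlarge the span of $Z_{\gamma\cup S}$ to a subspace $V$ of dimension $2k$. Since $\|P_\gamma^\perp y\|\ge\|P_V^\perp\epsilon\|$ and $\|P_S^\perp y\|\le\|\epsilon\|$,

$$
\frac{Q(\gamma)}{Q(S)}\ge U_\gamma:=\frac{\|P_V^\perp\epsilon\|^2}{\|\epsilon\|^2}\sim\mathrm{Beta}(\alpha,k),\qquad\alpha=\frac{n-1}2-k.
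$$

For $t=\alpha(1-1/\log n)=\{\frac12-o(1)\}n$, the beta integral gives

$$
E\,U_\gamma^{-t}=\prod_{i=0}^{k-1}\frac{\alpha+i}{\alpha-t+i}\le(\log n)^k.
$$

Markov's inequality and $\log\binom pk=O(k\log n)$ yield

$$
\Pr\Big\{-n\log U_\gamma\ge2\log\binom pk+\frac k2\log n\Big\}\le\binom pk^{-1}n^{-k/4+o(k)}.
$$

The sum of these bounds over $\gamma\in\mathcal G\setminus\mathcal M$ tends to zero. Outside the exceptional events, (2) gives $D(\gamma)-D(S)\ge\frac k2\log n-Cs\log n>0$. □

## Appendix B: Proof of Theorem 2

Work on the events above. The moves in Theorem 1a and 1b stay in $\mathcal M$, lower $D$, and shrink the symmetric difference with $S$. Together with Theorem 1c, this shows that $S$ uniquely minimizes $D$ on $\mathcal M\cup\mathcal G$.

For $\gamma\in\mathcal M$, we have

$$
Q(\gamma)-Q(S)\le\|(P_{\gamma\cup S}-P_\gamma)y\|^2\le2Lb_\gamma+2\|P_{\gamma\cup S}\epsilon\|^2.
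$$

Hence (2), (4) and (5) give

$$
0\le D(\gamma)-D(S)\le C\{b_\gamma+(m_\gamma+s)\log n\}\le Cn. \tag{B1}
$$

Start Step 1 at any model of size at most $k_n$. Its first $M-k_n$ moves necessarily stay in $\mathcal M$. During those moves it cannot stop before reaching $S$, and each move lowers $D$ at least as much as the move supplied by Theorem 1.

While the current model is deficient, each move lowers $D$ by at least $cn^{5/6}$. By (B1), the search reaches a model that is not deficient within $O(n^{1/6})$ moves. At that model $b_\gamma\le m_\gamma\log n$, so (B1) bounds $D(\gamma)-D(S)$ by $C(k_n+n^{1/6})\log n$. Every further move lowers $D$ by at least $\frac17\log n$ until $S$ is reached. The search thus reaches $S$ within $O(k_n+n^{1/6})=o(M)$ moves, well before it could leave $\mathcal M$.

All neighbors of $S$ lie in $\mathcal M$, so Step 1 stops there. Every other model in $\mathcal G$ has a larger $D$-value, so Step 2 returns $S$. □
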